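# THE CAPACITY OF A SECRET FRAME: EXACTLY GAUSSIAN WATERMARKS WITHOUT A NONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reusing the secret frame of a diffusion watermark can destroy the Gaussian law of its latents. We study how much one frame can carry when all latents must remain jointly and exactly Gaussian for every message sequence. The key is one uniformly random orthonormal $p$-frame in $\mathbb R^d$, and the encoder may keep state. Each image is decoded from its own $p$ frame coordinates, after a frame-blind channel has turned its latent by at most an angle $\psi$. For $p=o(d)$ and $\log d\ll D\ll p$ nats per image, the largest total payload is asymptotically $pd\log(1/\sin\psi)$. Every smaller rate is attained online, in expected polynomial time and without a nonce. At every larger rate, the latents of any reliable code are distinguishable from Gaussian noise with probability tending to one. For square frames we give bounds at every angle, and we determine the capacity per frame entry at both ends: it is asymptotic to $\frac{32}{9\pi^2}\cos^2\psi$ near a right angle and equals $\frac12\log(1/\sin\psi)+\frac18+o(1)$ near zero. A gap remains in between. Finally, when unboundedly many latents are decoded together under Gaussian noise of level $\sigma\to0$, a key from a fixed compact orthogonal group of dimension $\nu\ge1$ supports $\Theta(\sigma^{-2\nu})$ messages. The guarantees cover the prior and payload recovery. They do not cover key secrecy or forgery.

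## 1 INTRODUCTION

Many initial-noise watermarks have the same kind of decoder. It inverts an image to a latent, multiplies by a secret orthonormal frame, and applies a public rule to the result (Hu et al., 2026; Gesny & Giboulot, 2026; Anonymous, 2027). The provider would like to keep that frame fixed, because an image found in the wild comes with no record of which frame was used. The generator, however, expects independent Gaussian latents.

Anonymous (2027), the starting point of this work, makes the conflict precise. Latents that share a Haar frame are Gaussian exactly when their Gram matrix is Wishart, and equal-magnitude codes fail this test already with two blocks. Their ephemeral spherical modulation (ESM) therefore uses each frame once and relies on a nonce that travels outside the image.

That argument concerns one family of codes. We ask about the frame itself: over all codes, how much can it carry before the prior must fail? Shannon's (1949) bound by the entropy of the key gives no answer, since a frame has infinite entropy. The question splits into three.

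*What limits a frame?* Noise on an image can be moved onto the key. A single noisy copy of the frame then decodes almost every image, so the total payload cannot exceed the information in that copy (Proposition 3).

*Can an exactly Gaussian code reach the limit?* For thin frames it can. The encoder spreads a private Gaussian random walk over the images, and the key is the polar factor of the walk's endpoint. Each key entry is then worth one use of a Gaussian channel (Theorem 1).

*What changes for wide frames, or when images are pooled?* A wide frame cannot be perfectly aligned with a Gaussian matrix. For square frames under strong noise, this costs every code the factor $(8/3\pi)^2$ (Theorem 2). Pooling arbitrarily many images still leaves the payload bounded (Theorem 5).

**Contributions.**

1. **The capacity of a thin frame.** We prove an exact formula. Its converse covers all encoders, including those that see every message in advance. Its construction is online and keeps the prior exact under adaptively chosen messages.
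2. **Both ends of the curve for square frames.** We find the leading constant under strong noise and the additive constant under weak noise, and give an upper bound at all angles through the Gross–Witten function.
3. **A key-size bound for continuous keys.** For every compact orthogonal key group, we bound the number of messages under Gaussian noise independently of the number of latents. For a fixed group the bound has the right order as the noise vanishes.

## 2 RELATED WORK

**Watermarks with secret frames.** Spherical Watermark fixes one rotation (Hu et al., 2026). Gesny & Giboulot (2026) fix a rectangular frame and count the images that a principal-component attack needs against their lattice code. Earlier work measures how specific spread-spectrum embeddings leak their carriers (Cayre et al., 2005; Comesaña et al., 2005). Natural watermarking preserves the Gaussian law when messages are random and unknown to the observer (Bas & Cayre, 2006). We require that law for every message sequence, and optimize over the embedding. Our channel model, and the fiber argument in Appendix A.2, come from Anonymous (2027).

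**Payload and key size.** Wang & Moulin (2008) find the capacity of perfectly secure steganography with unrestricted shared randomness. The closest coding theorem is by Jeon et al. (2026), who trade payload against the entropy of a discrete key under exact distribution preservation. We borrow their combination of soft covering and maximal coupling. Their key constraint is vacuous for a frame, and their decoder may use its key arbitrarily. Pseudorandom codes permit reuse under computational assumptions (Christ & Gunn, 2024; Gunn et al., 2025). For secretly permuted noisy codes, Christ et al. (2025) prove statistical hiding of logarithmically many samples. A private reference frame has also been studied as a key in quantum communication (Bartlett et al., 2004).

**Tools.** The construction uses binning (Gel'fand & Pinsker, 1980), sectioned superposition codes (Joseph & Barron, 2012) and Föllmer's drift (Föllmer, 1985; Lehec, 2013). The constant $(8/3\pi)^2$, and the concavity argument behind it, appear in the orthogonal little Grothendieck problem (Bandeira et al., 2016).

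## 3 WATERMARKS UNDER ONE FRAME

### 3.1 Codes, channels and capacity

A *frame* is a matrix $C\in\mathbb R^{d\times p}$ with $C^\top C=I_p$. A *code* has an encoder and decoders.

- The encoder maps $C$, private randomness and messages $m=(m_1,\dots,m_n)$ to latents $X_1,\dots,X_n\in\mathbb R^d$. Each message comes from a set of size $e^D$.
- Decoder $b$ estimates $m_b$ from $C^\top Y_b$, where $Y_b$ is the recovered latent.

All these maps are public. The converses allow the decoder to depend on $b$, but our decoder does not. We make two assumptions.

**(A1) One ideal frame.** $C$ is uniformly distributed, and serves all $n$ images.

**(A2) Frame-blind channel.** $Y_b=\Phi(X_b,\varepsilon_b)$, where $\varepsilon_b$ is independent of the frame, the messages and the encoder's randomness. Almost surely $Y_b\ne0$, and its angle to $X_b$ is at most a fixed $\psi\in(0,\pi/2)$.

A code is *exact* if $(X_1,\dots,X_n)\sim N(0,I_{nd})$ for every $m$. Its *error* is the supremum, over channels satisfying (A2), of $n^{-1}\sum_b\Pr\{\hat m_b\ne m_b\}$ for independent uniform messages. Its *rate* is $nD/(pd)$, the total payload in nats per key entry.

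Fix sequences $p=p(d)$ and $D=D(d)$ with

$$d\to\infty,\qquad p/d\to\beta\in[0,1],\qquad D/\log d\to\infty,\qquad D/p\to0. \tag{1}$$

The *capacity* $\mathcal C(\psi)$ is the supremum of the limiting rates of exact codes whose error tends to zero.

Write $r=\cos\psi$ and $\sigma=\sin\psi$. We use $\gamma$ for a standard Gaussian law or its density. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The polar factor $\operatorname{polar}(M)=M(M^\top M)^{-1/2}$ is the frame that maximizes $\langle C,M\rangle$, and the maximum is $\|M\|_*$.

By the Marchenko–Pastur law, a standard Gaussian $d\times p$ matrix $G$ satisfies $\|G\|_*/(p\sqrt d)\to a_\beta$, in probability and in mean. Here $a_\beta$ is the mean of $\sqrt\lambda$ under that law, so

$$a_0=1,\qquad a_1=\frac8{3\pi}.$$

### 3.2 What one frame carries

**Theorem 1 (Capacity of a frame).** *Under (A1), (A2) and (1),*

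$$\frac12\log\frac1{1-a_\beta^2r^2}\;\le\;\mathcal C(\psi)\;\le\;\frac12\log\frac1{1-r^2}.$$

*In particular, $\mathcal C(\psi)=\log(1/\sin\psi)$ when $p=o(d)$. Moreover:*

*(i) Every fixed rate below the lower bound is attained by an online encoder with private state, and a decoder that receives neither a nonce nor the image index. They use a public table of polynomial size and run in expected time polynomial in $d$, given real arithmetic and exact Gaussian sampling. The latents are independent standard Gaussians even when each message is chosen after seeing the earlier latents.*

*(ii) Suppose codes, not assumed exact, have $D\to\infty$, vanishing error and limiting rate above the upper bound. Then the average over $m$ of $d_{\rm TV}(\mathcal L(X_1,\dots,X_n\mid m),\gamma)$ tends to one.*

For square frames, define the Gross–Witten function

$$F(r)=\begin{cases}r^2/2,&0\le r\le\frac12,\\[2pt] \frac18-\frac14\log(2-2r),&\frac12\le r<1.\end{cases}$$

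**Theorem 2 (Wide frames).** *Assume (A1), (A2) and (1).*

*(a)* Strong noise. *For every $\beta$, as $r\to0$,*
$$\mathcal C(\psi)=\big(\tfrac12a_\beta^2+O(\sqrt r)\big)\,r^2 .$$

*(b)* All angles. *If $p=d$, then $\mathcal C(\psi)\le F(r)$, and Theorem 1(ii) holds with this bound.*

*(c)* Weak noise. *If $p=d$, then as $\sigma\to0$,*
$$\mathcal C(\psi)=\tfrac12\log(1/\sigma)+\tfrac18+O(\sigma).$$

Anonymous (2027) measures a median block angle near $47^\circ$ under JPEG50. At that angle a thin frame has capacity $0.313$ nats per entry, and a square frame between $0.204$ and $0.239$. For $p=d=16384$ and 512-bit messages, the square-frame bounds correspond to about $1.5\times10^5$ and $1.8\times10^5$ images. These figures evaluate leading terms and are not finite-length guarantees.

## 4 HOW THE FRAME IS SPENT

### 4.1 Moving the noise onto the key

If the channel multiplies by a random matrix $Q$, the decoder reads $C^\top QX_b=K^\top X_b$, where $K=Q^\top C$. Each image is decoded alone, so its error is unchanged when all images meet the same $Q$.

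**Proposition 3 (One noisy key).** *Let $Q$ be a random $d\times d$ matrix, independent of everything else. Suppose that, uniformly in $x\neq0$, the vector $Qx$ is nonzero and within angle $\psi$ of $x$ with probability tending to one. Suppose also that, for some probability law $\pi_d$, the conditional density of $K=Q^\top C$ given $C$ with respect to $\pi_d$ is at most $e^{Ipd}$ with probability tending to one. Then Theorem 1(ii) holds with the bound $I$.*

A Gaussian perturbation of the identity gives the upper bound of Theorem 1. A random rotation with large trace gives Theorem 2(b).

### 4.2 Choosing the frame last

Call random matrices $(G_1,H_1,\dots,G_L,H_L,C)$ in $\mathbb R^{d\times p}$ a *path* if:

- each $G_\ell$ is standard Gaussian and independent of $(G_1,\dots,G_{\ell-1},H_1,\dots,H_\ell)$;
- $\|H_\ell\|\le h\sqrt d$ for a constant $h$;
- $C$ is a frame, and the joint law is invariant under simultaneous left multiplication by $O(d)$.

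The images are produced in $L$ epochs. In epoch $\ell$, a codeword $U\in\mathbb R^p$ is sent along the direction $(G_\ell+H_\ell)U$. The innovation $G_\ell$ is hidden at no cost, because it is itself Gaussian noise. The shift $H_\ell$ may be predictable from earlier images, so part of the codebook must be spent on hiding it.

**Proposition 4 (Coding along a path).** *Assume (1). Let $L$, $h$ and $g_1,\dots,g_L>0$ be independent of $d$. For a path put*

$$c_\ell=\frac{|H_\ell|^2}{pd},\qquad R_\ell=\frac{r^2g_\ell^2-c_\ell}2 .$$

*For $0<R'<R$ there are exact codes of limiting rate $R'$ whose error is at most*

$$\Pr\Big\{\sum_\ell R_\ell<R\Big\}+\frac1{R'}\sum_\ell g_\ell^2\,\Pr\big\{\langle C,G_\ell+H_\ell\rangle<g_\ell\,p\sqrt d\big\}+o(1). \tag{2}$$

*Apart from the time needed to sample the path, they have all the properties in Theorem 1(i).*

The construction has a small parameter $\delta$ and a large parameter $\kappa$. Put $n=\lfloor R'pd/D\rfloor$, $D_0=\log\lceil d^\kappa\rceil$ and $S=\lceil D/D_0\rceil$. Write each message $m_b$ as $S$ symbols $m_{b,s}$ from an alphabet of size $e^{D_0}$. The public table holds independent vectors $U(b,s,a,j)\sim N(0,I_p)$, for $b\le n$, $s\le S$, every symbol $a$, and $j\le J_{\max}=d^{O(1)}$.

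---

**Algorithm 1** Exact encoding under a fixed frame

**Setup.** Sample the path conditionally on the key $C$.

**Epoch $\ell$.** Skip the epoch if $R_\ell<\delta$. Otherwise set

$$\theta^2=\frac{(1+4\delta)D_0}{R_\ell\,pd},\quad B=\theta H_\ell,\quad\Lambda=(I-BB^\top)^{1/2},\quad J=\big\lceil e^{|B|^2/2+\delta D_0}\big\rceil .$$

Initialize $\tilde G=G_\ell$ and $\Sigma=I_p$. Encode the next $n_\ell=\lfloor(1-\delta)/(S\theta^2)\rfloor$ messages as follows.

1. Draw $j_1,\dots,j_S$ independently and uniformly from $\{1,\dots,J\}$. Put $U_s=U(b,s,m_{b,s},j_s)$ and $u=\theta\sum_sU_s$.
2. If $u^\top\Sigma^{-1}u\ge1$, replace $u$ by $0$. With fresh $z\sim N(0,I_d)$, set
$$\xi=\tilde G\Sigma^{-1}u+(1-u^\top\Sigma^{-1}u)^{1/2}z .$$
Update $\tilde G\leftarrow\tilde G-\xi u^\top$ and $\Sigma\leftarrow\Sigma-uu^\top$.
3. Put $X^{(0)}=\xi$. For $s=1,\dots,S$, let $q_s$ be the density of the mixture $J^{-1}\sum_{j\le J}N(BU(b,s,m_{b,s},j),\Lambda^2)$. Propose $Z=BU_s+\Lambda X^{(s-1)}$. Set $X^{(s)}=Z$ with probability $\min\{1,\gamma(Z)/q_s(Z)\}$. Otherwise draw $X^{(s)}$ from the density proportional to $(\gamma-q_s)_+$.
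4. Output $X_b=X^{(S)}$.

Stop after $n$ images. If the epochs end earlier, output fresh Gaussians.

**Decoder.** Let $y=C^\top Y$. For each $s$, output the symbol $a$ of the triple $(b',a,j)$ with the largest score
$$\tfrac12\big\langle y/|y|,\,U(b',s,a,j)\big\rangle^2-\log j .$$

---

A Gaussian random walk gives the lower bound of Theorem 1 (Appendix A.3). A Brownian motion conditioned to end with large nuclear norm gives Theorem 2(c) (Appendix A.5).

### 4.3 Pooling the images

A decoder that sees many images with independent noise could detect the common matrix $Q$ of Section 4.1. One might then expect it to extract ever finer digits of the key as $n$ grows. An exact prior prevents this.

Let $\mathcal G\subset O(k)$ be a compact group of dimension $\nu\ge1$, and let $C$ be Haar on $\mathcal G$. One of $N$ messages is encoded into $X\in\mathbb R^{k\times n}$, which must be standard Gaussian for each message. The decoder sees the whole matrix $C^\top(rX+\sigma Z)$, where $Z$ is independent standard Gaussian noise. Let $N^*(\sigma)$ be the supremum of $N$, over all $n$ and all such codes with average error at most a fixed $\epsilon\in(0,1)$.

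Let $\mathcal P_j\subset L^2(\mathcal G)$ consist of the polynomials of degree at most $j$ in the matrix entries. Put $\mathcal H_j=\mathcal P_j\ominus\mathcal P_{j-1}$, with $\mathcal H_0=\mathcal P_0$.

**Theorem 5 (Key size for continuous keys).** *For every $\sigma\in(0,1)$,*

$$(1-\epsilon)^2N^*(\sigma)\le\sum_{j\ge0}r^{2j}\dim\mathcal H_j\le\sigma^{-2k^2}.$$

*For fixed $\mathcal G$ and $\epsilon$, $N^*(\sigma)=\Theta(\sigma^{-2\nu})$ as $\sigma\to0$.*

The group has only $\Theta(\sigma^{-\nu})$ elements at mutual distance $\sigma$, so the number of messages is of the order of the square of this count. The code that attains it uses exponentially many latents in $\sigma^{-2}$.

## 5 DISCUSSION AND CONCLUSION

An exact prior allows a frame to be reused, up to a fixed total payload. For a thin frame that total is $pd\log(1/\sin\psi)$ nats to leading order, however it is divided within the range (1). Advance knowledge of the messages does not raise this figure. Neither does giving the decoder the image index, or settling for an approximate prior.

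**Limitations.** We have not determined the capacity for $\beta>0$ at intermediate angles. We conjecture that the bound of Lemma 6 in Appendix A.5 is tight there. The encoder is stateful, the exponent of its running time grows as the rate approaches the bound, and we report no image experiments. The converses concern decoders that use the key only through multiplication by $C^\top$. They do not constrain ESM, which expands its key into new pseudorandom frames. Finally, an exact prior does not keep the key secret. By Fano's inequality, the latents and messages of any reliable exact code reveal at least $(1-o(1))nD$ nats about $C$. Removal or forgery based on many images lies outside (A2).

## A PROOFS

### A.1 Proof of Proposition 3

Consider the channel that outputs $QX$ when this vector is nonzero and within angle $\psi$ of $X$, and outputs $X$ otherwise. It satisfies (A2). Hence the decoders, applied to $K^\top X_b$, have average error $o(1)$.

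Fix $\eta>0$, and let $\mathcal E(m,X,K)$ be the event that at least $(1-\eta)n$ messages are decoded correctly from these readouts. By Markov's inequality $\Pr(\mathcal E)\to1$. Define the keyless statistic

$$T(m,X)=\pi_d\{K:\mathcal E(m,X,K)\},$$

and choose $I'$ strictly between $I$ and the limiting rate. Given $(m,X,C)$, the law of $K$ depends only on $C$. The density bound therefore gives

$$\Pr\big(\mathcal E\cap\{T\le e^{-I'pd}\}\big)\le e^{(I-I')pd}+o(1).$$

So $T>e^{-I'pd}$ with probability tending to one.

Suppose instead that $X$ is Gaussian and independent of $m$. For each fixed $K$, the decoded messages are then independent of $m$. A union bound over the set of correct positions gives $\mathbb ET\le2^ne^{-(1-\eta)nD}$. Since $D\to\infty$, Markov's inequality yields $\Pr\{T>e^{-I'pd}\}\to0$ when $\eta$ is small.

The two laws of $(m,X)$ thus have total variation distance tending to one. This distance is the average in Theorem 1(ii). □

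### A.2 Proof of Proposition 4

Implicit constants may depend on $\psi,\delta,L,h,R',g_1,\dots,g_L$, but not on $\kappa$. In an epoch that is not skipped, $\delta\le R_\ell\le g_\ell^2/2$ and $c_\ell\le g_\ell^2$. Hence

$$\theta^2pd=\Theta(D_0),\qquad|B|^2=O(D_0),\qquad S\|B\|^2=O(D/p)=o(1). \tag{3}$$

In particular $\Lambda$ is well defined for large $d$, and $J\le J_{\max}:=e^{O(D_0)}$.

**Setup and running time.** Draw a path with some frame $C'$, and multiply it by an orthogonal matrix chosen uniformly among those that map $C'$ to $C$. By invariance, this samples the path conditionally on $C$. We may therefore analyze the path under its unconditional law.

The table has polynomial size. Put $t_s=d_{\rm TV}(q_s,\gamma)$. Rejection sampling from $\gamma$ draws from $(\gamma-q_s)_+$ in $1/t_s$ expected trials. As shown next, this is needed with probability $t_s$. So all steps take expected polynomial time.

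**Exactness.** Fix the table. During epoch $\ell$, let the *history* consist of:

- $G_1,\dots,G_{\ell-1}$, $H_1,\dots,H_\ell$ and everything generated in earlier epochs;
- the messages, indices, vectors $\xi$ and outputs of the earlier images of this epoch.

We claim that, given the history, the rows of $\tilde G$ are independent $N(0,\Sigma)$ vectors. This holds at the start of the epoch.

Suppose it holds before image $b$, and condition also on $m_b$ and $j_1,\dots,j_S$. These depend only on the history and on independent randomness, even when messages are chosen adaptively. In step 2, each entry of $\xi$ has variance one, and its covariance with the corresponding row of $\tilde G$ is $u$. So $\xi\sim N(0,I_d)$. Moreover $\tilde G-\xi u^\top$ is independent of $\xi$ and has row covariance $\Sigma-uu^\top\succ0$. Step 3 uses only $\xi$, the conditioned variables and fresh randomness, so the claim persists.

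In particular, given the history and $m_b$, the vector $X^{(0)}$ is standard Gaussian and independent of $j_1,\dots,j_S$. Suppose that $X^{(s-1)}$ is standard Gaussian and independent of $j_s,\dots,j_S$. Then the proposal has density $q_s$ and is rejected with probability $t_s$. The vector $X^{(s)}$ has density

$$\min(q_s,\gamma)+(\gamma-q_s)_+=\gamma,$$

and it is independent of the later indices. Thus each output is standard Gaussian given all earlier outputs and the current message.

**Number of images.** We have

$$n_\ell=(1+o(1))\,\frac{1-\delta}{1+4\delta}\,\frac{R_\ell\,pd}D .$$

Skipped epochs remove at most $L\delta$ from $\sum_\ell R_\ell$. For small $\delta$, the event $\sum_\ell R_\ell\ge R$ therefore implies $\sum_\ell n_\ell\ge n$. Also $n_\ell/n\le g_\ell^2/R'$ for large $d$. These two facts account for the first two terms of (2).

It remains to show that, uniformly in $b$, the probability is $o(1)$ that image $b$ is decoded wrongly while its epoch satisfies

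$$\langle C,G_\ell+H_\ell\rangle\ge g_\ell\,p\sqrt d,\qquad\|G_\ell\|\le3\sqrt d. \tag{4}$$

The second condition fails with exponentially small probability.

**Removing the channel.** For fixed table and messages, the law of $(C,X_b)$ is invariant under $O(d)$. Given $X_b$, the law of $C$ is therefore invariant under the stabilizer of $X_b$. We may thus apply an independent uniform element of that stabilizer to $Y_b$ without changing the law of $C^\top Y_b$.

It follows that, for every channel satisfying (A2), the error is at most the probability that decoding fails on

$$y_\varphi=\cos\varphi\;\bar x+\sin\varphi\;v\qquad\text{for some }\varphi\in[0,\psi].$$

Here $\bar x=\sqrt d\,C^\top X_b/|X_b|$ and $v=\sqrt d\,C^\top V$, with $V$ uniform on the unit sphere of $X_b^\perp$. This bound does not involve the channel. We may average it over a random table, with the messages fixed, and select a good table at the end.

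**No rejection occurs.** We use the soft-covering lemma (Cuff, 2013, Section VII). It states that, for every $t$, the output mixture of $J$ independent codewords has expected total variation distance at most $\Pr\{\imath>t\}+\frac12\sqrt{e^t/J}$ from the output law. Here $\imath$ is the information density.

The channel $U\mapsto N(BU,\Lambda^2)$ has output law $\gamma$. Diagonalizing $B$, with singular values $b_i$, gives

$$\imath\overset d=-\tfrac12\log\det(I-BB^\top)+\sum_ib_i\,\omega_i\omega_i',$$

where the $\omega_i,\omega_i'$ are independent standard normals. By (3), the first term is $|B|^2/2+o(D_0)$. The sum has moment generating function $\prod_i(1-\lambda^2b_i^2)^{-1/2}\le e^{\lambda^2|B|^2}$ for $|\lambda|\le1$.

Take $t=\log J-\delta D_0/2$. A Chernoff bound gives $\mathbb Et_s\le2e^{-cD_0}$, with $c>0$ independent of $\kappa$. For large $\kappa$, all $S\le d$ proposals are accepted with probability $1-o(1)$.

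**The transmitted vector.** Condition on a path satisfying (4). The vectors $u$ drawn in step 1 of the epoch are independent $N(0,S\theta^2I_p)$. Since $n_\ell S\theta^2\le1-\delta$ and $n_\ell/p\to\infty$, their outer products sum to a matrix $\prec I$ with probability $1-o(1)$. In that case no $u$ is replaced by zero.

For any fixed such sequence, step 2 is linear in $G_\ell$ and fresh Gaussian noise. The covariance calculation above then shows that its output, given $G_\ell$, has law $N(G_\ell u,(1-|u|^2)I)$. So, outside an event of probability $o(1)$, $X_b$ equals

$$\sum_sA_sU_s+(1-|u|^2)_+^{1/2}\Lambda^S\zeta,\qquad A_s=\theta\big(\Lambda^{S-s}H_\ell+\Lambda^SG_\ell\big). \tag{5}$$

Here $u=\theta\sum_sU_s$, and $\zeta$ is standard Gaussian and independent of the path, the table and the indices. We analyze (5) in place of $X_b$.

For $j\le S$ we have $\|I-\Lambda^j\|\le S\|B\|^2=o(1)$. By (3) and (4),

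$$\|A_s\|=O\big(\sqrt{D_0/p}\big),\qquad\operatorname{tr}(C^\top A_s)\ge(g_\ell-o(1))\,\theta p\sqrt d .$$

Standard tail bounds for linear and quadratic forms of Gaussian vectors now apply. With probability $1-o(1)$, simultaneously for all $s$:

- $|U_s|^2=(1+o(1))p$ and $|u|=o(1)$;
- $\sum_{s'}A_{s'}U_{s'}$ has norm $O(\sqrt D)$, with or without its $s$th term;
- $|X_b|^2=(1+o(1))d$ and $|\bar x|^2=(1+o(1))p$;
- $U_s^\top C^\top A_sU_s=\operatorname{tr}(C^\top A_s)+o(\sqrt{pD_0})$;
- the terms $s'\ne s$ contribute $O(\sqrt{D\log d})$ to $\langle C^\top X_b,U_s\rangle$, and the $\zeta$ term contributes at most $4\sqrt{p\log d}$ in absolute value;
- $|v|^2\le(1+o(1))p$, and both $|\langle v,\bar x\rangle|$ and $|\langle v,U_s\rangle|$ are at most $4\sqrt{p\log d}$.

Consequently, for all $\varphi\le\psi$,

$$\langle y_\varphi/|y_\varphi|,U_s\rangle\ge(1-o(1))\,rg_\ell\theta\sqrt{pd}-9\sqrt{\log d}.$$

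For large $\kappa$, the transmitted triple thus has score at least

$$\tfrac12r^2g_\ell^2\theta^2pd-\delta D_0-\log J\;\ge\;R_\ell\theta^2pd-2\delta D_0-1=(1+2\delta)D_0-1 .$$

**The other codewords.** Every table entry other than $U_1,\dots,U_S$ is independent of $(\bar x,v)$. Its squared projection on their span is stochastically at most $\chi^2_2$. So an entry with index $j$ has score above $(1+\delta)D_0$, for some $\varphi$, with probability at most $e^{-(1+\delta)D_0}/j$.

Summing over the table gives $nS(1+\log J_{\max})e^{-\delta D_0}$. This is $o(1)$ for large $\kappa$, because $nS=O(d^3)$. All symbols are therefore decoded correctly with probability $1-o(1)$. □

### A.3 Proof of Theorem 1

**Upper bound.** Take $r'\in(r,1)$, put $\sigma'=\sqrt{1-r'^2}$, and let $Q=r'I+\sigma'\Gamma/\sqrt d$ with $\Gamma$ standard Gaussian. The cosine of the angle between $x$ and $Qx$ tends to $r'$ in probability, and its law does not depend on $x$.

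Here $K=r'C+\sigma'G/\sqrt d$, where $G=\Gamma^\top C$ is standard Gaussian and independent of $C$. Let $\pi_d$ have independent $N(0,1/d)$ entries. The log density of $K$ given $C$ with respect to $\pi_d$ is

$$pd\log\frac1{\sigma'}+\frac{d|K|^2-|G|^2}2=pd\Big(\log\frac1{\sigma'}+o_P(1)\Big).$$

Apply Proposition 3 and let $r'\downarrow r$. This proves (ii), and hence the upper bound.

**Lower bound.** Let the $G_\ell$ be independent. Put $W_\ell=G_1+\dots+G_\ell$ and $\lambda=a_\beta^2r^2$, and define

$$C=\operatorname{polar}(W_L),\qquad H_\ell=\eta_\ell W_{\ell-1},\qquad\eta_\ell=\frac\lambda{L-(\ell-1)\lambda}.$$

Set $H_\ell=0$ on the negligible event $\|W_{\ell-1}\|>3\sqrt{Ld}$. This is a path, and it can be sampled in polynomial time.

Given $W_L$, each $G_i$ equals $W_L/L$ plus centered Gaussian noise. Hence

$$\frac{\langle C,G_i\rangle}{p\sqrt d}=\frac{\|W_L\|_*}{Lp\sqrt d}+o_P(1)\longrightarrow\frac{a_\beta}{\sqrt L}.$$

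So $\langle C,G_\ell+H_\ell\rangle/(p\sqrt d)$ converges in probability to $g_\ell^*=a_\beta(1+(\ell-1)\eta_\ell)/\sqrt L$, and $c_\ell$ converges to $c_\ell^*=(\ell-1)\eta_\ell^2$. Substituting $\eta_\ell$ gives

$$r^2g_\ell^{*2}-c_\ell^*=\frac{\lambda L-(\ell-1)\lambda^2}{(L-(\ell-1)\lambda)^2}=\frac\lambda{L-(\ell-1)\lambda}.$$

Take $g_\ell$ slightly below $g_\ell^*$. By Proposition 4, every rate below $\frac12\sum_{\ell\le L}\lambda/(L-(\ell-1)\lambda)$ is attained with vanishing error. As $L\to\infty$, this expression tends to

$$\frac12\int_0^1\frac{\lambda\,dt}{1-t\lambda}=\frac12\log\frac1{1-\lambda}.\qquad\square$$

### A.4 Proof of Theorem 2(a)

The lower bound follows from Theorem 1. For the upper bound, take exact codes with vanishing error. Their rates are bounded, so $n=o(pd)$.

In this proof, $r<\frac12$ denotes any number above $\cos\psi$, and $\sigma^2=1-r^2$. At the end we let $r$ decrease to $\cos\psi$. Implicit constants may depend on $r$.

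**Splitting each latent.** Let $G\in\mathbb R^{d\times p}$ and $z_b\in\mathbb R^p$ be fresh standard Gaussians. Put $K=\sqrt r\,C+\sqrt{1-r}\,G/\sqrt d$, and

$$y_b=\sqrt r\,K^\top X_b+\sqrt{1-r}\,z_b,\qquad Z_b=\sqrt{1-r}\,X_b-\sqrt r\,Kz_b .$$

Write $x_b=C^\top X_b$ and $e_b=y_b-rx_b$. Given $(m,C,X)$, the vector $e_b$ is $N(0,\sigma_b^2I_p)$, where

$$\sigma_b^2=1-r+r(1-r)|X_b|^2/d .$$

So $y_b$ is distributed as the readout of a frame-blind channel that meets the angle bound with probability $1-o(1)$.

Let $f_{b,m}$ be the density of $y_b$ given $m$, relative to $\gamma$. Put $v_b=\nabla\log f_{b,m}(y_b)$ and $V^2=\sum_b\mathbb E|v_b|^2$. Fano's inequality and the Gaussian logarithmic Sobolev inequality give

$$(1-o(1))\,nD\le\sum_bI(m;y_b)\le\sum_b\mathbb E\,D_{\rm KL}(f_{b,m}\gamma\,\|\,\gamma)\le V^2/2. \tag{6}$$

**Correlation with the frame.** Differentiating the Gaussian mixture gives $v_b=\mathbb E[y_b-e_b/\sigma_b^2\mid y_b,m]$. In particular $V<\infty$. Replacing $\sigma_b$ by $\sigma$ changes $e_b/\sigma_b^2$ by $O(\sqrt{p/d})$ in $L^2$. Hence

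$$v_b=r\,\mathbb E[x_b-re_b/\sigma^2\mid y_b,m]+O_{L^2}(1).$$

On the other hand,

$$C^\top Z_b=\sqrt{1-r}\,x_b-rz_b-\sqrt{r(1-r)/d}\;C^\top Gz_b .$$

We have $\mathbb E[z_b\mid m,C,X,y_b]=\sqrt{1-r}\,e_b/\sigma_b^2$. Given $(m,C,X,z_b,G^\top X_b)$, the mean of $C^\top Gz_b/\sqrt d$ is $x_b\langle G^\top X_b,z_b\rangle/(|X_b|^2\sqrt d)$, whose $L^2$ norm is at most one. Therefore

$$\mathbb E[C^\top Z_b\mid y_b,m]=\frac{\sqrt{1-r}}r\,v_b+O_{L^2}(1).$$

For $M=\sum_bZ_bv_b^\top$, Cauchy–Schwarz now gives

$$\mathbb E\|M\|_*\ge\mathbb E\langle C,M\rangle\ge\frac{\sqrt{1-r}}r\,V^2-O(\sqrt n)\,V. \tag{7}$$

**The nuclear norm of $M$.** Let $\mathbb P$ be the law of $(m,X,z,K)$. Let $\mathbb P_0$ be the law in which $K$ keeps its marginal but is independent of the rest. The capacity formula for the Gaussian channel gives

$$D_{\rm KL}(\mathbb P\|\mathbb P_0)\le I(K;C)\le-\tfrac12pd\log(1-r)\le rpd .$$

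Under $\mathbb P_0$, exactness makes the $X_b$ independent standard Gaussians given $(m,K)$. The pairs $(y_b,Z_b)$ are then Gaussian with zero cross-covariance, and $Z_b$ has covariance $\Sigma_K=(1-r)I+rKK^\top$.

Put $P=\sum_bv_bv_b^\top$ and $\Xi=\|\Sigma_K^{-1/2}M\|_*/\sqrt{\operatorname{tr}P}$, with $\Xi=0$ if $P=0$. Under $\mathbb P_0$, given $(m,K,y)$, the variable $\Xi$ has the law of $\|\Gamma P^{1/2}\|_*/\sqrt{\operatorname{tr}P}$ for a standard Gaussian $d\times p$ matrix $\Gamma$. This is a 1-Lipschitz function of $\Gamma$.

The map $P\mapsto\mathbb E\operatorname{tr}(\Gamma P\Gamma^\top)^{1/2}$ is concave and invariant under orthogonal conjugation. At fixed trace it is therefore largest at a multiple of $I$. So the conditional mean of $\Xi$ is at most

$$\mu=\mathbb E\|\Gamma\|_*/\sqrt p=(a_\beta+o(1))\sqrt{pd}.$$

Gaussian concentration gives $\mathbb E_0\exp((\Xi-\mu)_+^2/4)\le2$. By the Donsker–Varadhan inequality, $\mathbb E(\Xi-\mu)_+^2\le4(rpd+\log2)$. Hence

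$$\|\Xi\|_{L^2(\mathbb P)}\le(a_\beta+2\sqrt r+o(1))\sqrt{pd}.$$

When $\|K\|\le4$, we have $\|M\|_*\le\sqrt{1+16r}\;\Xi\sqrt{\operatorname{tr}P}$. The complementary event has probability at most $e^{-d/2}$. Its contribution to $\mathbb E\|M\|_*$ is at most

$$V\Big(\sum_b\mathbb E|Z_b|^2\mathbf 1\{\|K\|>4\}\Big)^{1/2}=o(\sqrt n)\,V .$$

Since $\mathbb E\operatorname{tr}P=V^2$ and $n=o(pd)$, combining these estimates with (7) yields

$$V\le r\sqrt{\frac{1+16r}{1-r}}\,\big(a_\beta+2\sqrt r+o(1)\big)\sqrt{pd}.$$

Inserting this in (6) proves (a). □

### A.5 Proof of Theorem 2(b) and (c)

We use the Gross–Witten formula. For Haar $O\in O(d)$ and $0\le\rho<1$,

$$\lim_{d\to\infty}d^{-2}\log\Pr\{\operatorname{tr}O\ge\rho d\}=-F(\rho). \tag{8}$$

For the real part of the trace on $U(d)$, the rate is $2F$ (Gross & Witten, 1980; Hiai & Petz, 2000). The orthogonal case is the same variational problem with half the energy. Indeed, by Weyl's integration formula, the cosines of the nontrivial eigenangles form a Jacobi ensemble. Its large deviation principle (Hiai & Petz, 2006) has rate $\frac12\sum_{j\ge1}\mu_j^2/j$ at speed $d^2$, where $\mu_j$ is the $j$th Fourier coefficient of the eigenangle distribution. The unitary rate is $\sum_{j\ge1}|\mu_j|^2/j$.

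**Part (b).** Take $r'\in(r,1)$, and let $Q$ be Haar conditioned on $\operatorname{tr}Q\ge r'd$. This law is invariant under conjugation. For a unit vector $x$, the cosine $\langle x,Qx\rangle$ therefore has the law of $\langle w,Qw\rangle$, with $w$ an independent uniform unit vector. Given $Q$, the latter has mean at least $r'$ and variance at most $2/d$.

Given $C$, the density of $Q^\top C$ with respect to Haar measure is at most $1/\Pr\{\operatorname{tr}O\ge r'd\}$. Apply Proposition 3 with (8), and let $r'\downarrow r$. □

Part (c) needs a better path than the random walk.

**Lemma 6.** *Assume (1). Let $a>0$ and $A=\{M\in\mathbb R^{d\times p}:\|M\|_*\ge ap\sqrt d\}$. If $\gamma(A)\ge e^{-Ipd}$ for all large $d$, then $\mathcal C(\psi)\ge r^2a^2/2-I$.*

*Proof.* Let $(M_t)_{t\le1}$ be matrix Brownian motion conditioned on $M_1\in A$. Let $\phi(t,x)$ be the probability that unconditioned Brownian motion, started from $x$ at time $t$, lies in $A$ at time one. Put $v_t=\nabla\log\phi(t,M_t)$.

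We use three standard properties of this drift (Föllmer, 1985; Lehec, 2013):

- $W_t=M_t-\int_0^tv_s\,ds$ is a Brownian motion in the filtration of $M$;
- $(v_t)_{t<1}$ is a martingale;
- $\mathbb E\int_0^1|v_t|^2dt=-2\log\gamma(A)\le2Ipd$.

Fix $t_*<1$ and $0<\eta<a/3$. Since $\mathbb E|v_t|^2$ is nondecreasing, $\mathbb E|v_{t_*}|^2\le K_0\,pd$ with $K_0=2I/(1-t_*)$. Itô's formula and $\phi\le1$ give

$$\frac12\int_0^{t_*}|v_t|^2dt=\log\frac{\phi(t_*,M_{t_*})}{\gamma(A)}-\int_0^{t_*}\langle v_t,dW_t\rangle\le Ipd+O_P(\sqrt{pd}). \tag{9}$$

Put $\Delta=t_*/L$ and $t_\ell=\ell\Delta$. Define $C=\operatorname{polar}(M_1)$ and $G_\ell=(W_{t_\ell}-W_{t_{\ell-1}})/\sqrt\Delta$. Let $H_\ell/\sqrt\Delta$ be $v_{t_{\ell-1}}$ with all singular values above $h\sqrt d$ set to zero. This is a path.

Measure the discretization error by

$$e_\ell=\frac1{\Delta pd}\int_{t_{\ell-1}}^{t_\ell}|v_t-v_{t_{\ell-1}}|^2dt .$$

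Orthogonality of martingale increments gives $\sum_\ell\mathbb Ee_\ell\le K_0$.

*Cost.* By (9) and the triangle inequality,

$$\Big(\sum_\ell c_\ell\Big)^{1/2}\le\sqrt{2I}+o_P(1)+\Big(\Delta\sum_\ell e_\ell\Big)^{1/2}.$$

Hence $\Pr\{\sum_\ell c_\ell>2I+2\eta\}\le O(1/L)+o(1)$.

*Gain.* Given $M_1$, the process $M$ is a Brownian bridge. So $\langle C,M_{t_\ell}-M_{t_{\ell-1}}\rangle=\Delta\|M_1\|_*+O_P(\sqrt p)$. The deleted singular values sum to at most $|v_{t_{\ell-1}}|^2/(h\sqrt d)$. Therefore

$$\frac{\langle C,G_\ell+H_\ell\rangle}{\sqrt\Delta\,p\sqrt d}\ge a-o_P(1)-\sqrt{e_\ell}-\frac{|v_{t_{\ell-1}}|^2}{h\,pd}.$$

Take $g_\ell=(a-3\eta)\sqrt\Delta$. By Markov's inequality, the sum over $\ell$ in the second term of (2) is at most

$$a^2K_0\Big(\frac\Delta{\eta^2}+\frac1{h\eta}\Big)+o(1).$$

So every positive rate below $t_*r^2(a-3\eta)^2/2-I-\eta$ is attained with an error that is arbitrarily small for large $L$ and $h$. A diagonal choice of $L$ and $h$ makes the error vanish. Finally let $t_*\uparrow1$ and $\eta\downarrow0$. □

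**Part (c).** The upper bound follows from (b), because for $r\ge\frac12$,

$$F(r)=\tfrac18+\tfrac12\log\tfrac1\sigma+\tfrac14\log\tfrac{1+r}2 .$$

For the lower bound, fix $t\ge4$. Let $M=t\sqrt d\,O'+\Gamma$, with $O'$ Haar and $\Gamma$ standard Gaussian. With probability tending to one, its singular values are at least $(t-3)\sqrt d$. Also $\|M\|_*/d^{3/2}$ converges in probability to a constant $a$ (Dozier & Silverstein, 2007). By Cauchy–Schwarz, $a^2\le t^2+1$.

Write $P=(M^\top M)^{1/2}$. The density of $M$ with respect to $\gamma$ is

$$e^{-t^2d^2/2}\,\mathbb E_Oe^{t\sqrt d\langle O,M\rangle}=e^{t\sqrt d\|M\|_*-t^2d^2/2}\;\mathbb E_Oe^{-t\sqrt d\operatorname{tr}(P(I-O))}.$$

The symmetric part of $I-O$ is positive semidefinite. With $s=t(t-3)$, the last factor is therefore at most $\mathbb E_Oe^{-sd(d-\operatorname{tr}O)}$ on the event above. By (8) and Laplace's method, the logarithm of this expectation is at most $o(d^2)$ plus

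$$-d^2\min_{0\le\rho<1}\{F(\rho)+s(1-\rho)\}=-d^2\big(\tfrac38+\tfrac14\log2s\big).$$

Changing measure back to $\gamma$, we find that Lemma 6 applies with any threshold below $a$ and any

$$I>ta-t^2/2-\tfrac38-\tfrac14\log2s .$$

Since $r^2a^2/2-ta+t^2/2\ge-\sigma^2a^2/2$, it gives

$$\mathcal C(\psi)\ge-\tfrac12\sigma^2(t^2+1)+\tfrac38+\tfrac14\log\big(2t(t-3)\big).$$

The choice $t^2=1/(2\sigma^2)$ yields $\frac12\log(1/\sigma)+\frac18-O(\sigma)$. □

### A.6 Proof of Theorem 5

**Upper bound.** Let $f$ be the indicator of a decoding region, with Hermite decomposition $f=\sum_if_i$. For a standard Gaussian $X$, define a continuous function on $\mathcal G$ by

$$u_X(Q)=\mathbb E_Zf(rQ^\top X+\sigma Z)=\sum_ir^if_i(Q^\top X).$$

The series converges in $L^2$ of $(X,Q)$. Let $u_{X,j}$ be the projection of $u_X$ on $\mathcal H_j$.

The function $Q\mapsto f_i(Q^\top X)$ lies in $\mathcal P_i$, so only terms with $i\ge j$ contribute to $u_{X,j}$. Projection in $Q$ preserves the Hermite degree in $X$, so different values of $i$ remain orthogonal. Hence

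$$\sum_jr^{-2j}\,\mathbb E\|u_{X,j}\|_{L^2(\mathcal G)}^2\le\sum_i\|f_i\|_{L^2(\gamma)}^2=\int f\,d\gamma .$$

Each $\mathcal H_j$ is translation invariant, so its reproducing kernel equals $\dim\mathcal H_j$ on the diagonal. Thus $\sup|u_{X,j}|^2\le\dim\mathcal H_j\,\|u_{X,j}\|_{L^2(\mathcal G)}^2$. Put $H=\sum_jr^{2j}\dim\mathcal H_j$. Cauchy–Schwarz over $j$ gives

$$\mathbb E\sup_Qu_X(Q)^2\le H\int f\,d\gamma .$$

For the message with this decoding region, $X$ is Gaussian and the success probability is $\mathbb Eu_X(C)$. This is at most $(H\int f\,d\gamma)^{1/2}$, however $C$ and $X$ are coupled. The $N$ regions are disjoint, so the average success probability is at most $\sqrt{H/N}$. This proves the first inequality.

Counting all monomials in $k^2$ variables gives $H\le(1-r^2)^{-k^2}$. A compact matrix group is a real algebraic set, here of dimension $\nu$, so $\dim\mathcal P_j=O((1+j)^\nu)$. Summation by parts gives

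$$H=\sigma^2\sum_jr^{2j}\dim\mathcal P_j=O(\sigma^{-2\nu}).$$

**Lower bound.** Constants may depend on $\mathcal G$ and $\epsilon$. Put $t=1/\sigma$ and $E=I_k/\sqrt k$. Call a $k\times k$ matrix $M$ *aligned* if $\max_{Q\in\mathcal G}\langle QE,M\rangle\ge t$.

For $t\ge1$, $M$ is aligned whenever $|M|\in[t+1/t,\,t+2/t]$ and its direction is within angle $1/t$ of the $\nu$-dimensional manifold $\mathcal GE$. For Gaussian $M$ these two events are independent. Their probabilities have orders $t^{k^2-2}e^{-t^2/2}$ and $t^{-(k^2-1-\nu)}$. So among

$$J=O\big(t^{1-\nu}e^{t^2/2}\big)$$

independent Gaussian matrices, one is aligned with probability at least $1-\epsilon/3$.

Take $n=kNJ$. Draw a standard Gaussian $\tilde X\in\mathbb R^{k\times n}$, viewed as $J$ square blocks for each message. To send $m$, select the first aligned block of $m$ and a maximizer $Q$ for it. Take $Q=I$ if there is no such block. Output $X=CQ^\top\tilde X$. The matrix $CQ^\top$ is Haar and independent of $\tilde X$, so the code is exact.

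In $C^\top X=Q^\top\tilde X$, the selected block has inner product at least $t$ with $E$. By the first-order condition at the maximum, its projection on the Lie algebra $\mathfrak g$ of $\mathcal G$ is zero. The decoder accepts a block $y$ if

$$\langle E,y\rangle\ge rt-\kappa\sigma\qquad\text{and}\qquad|\operatorname{proj}_{\mathfrak g}y|\le\kappa\sigma,$$

and outputs the message of an accepted block. For a large constant $\kappa$, the selected block is accepted with probability at least $1-\epsilon/3$.

Blocks of other messages are independent of $Q$, so their readouts are standard Gaussian. We have $E\perp\mathfrak g$, because $\mathfrak g$ consists of skew-symmetric matrices, and $(rt-\kappa\sigma)^2\ge t^2-1-2\kappa$. Each such block is therefore accepted with probability $O(\sigma^\nu t^{-1}e^{-t^2/2})$.

A union bound over at most $NJ$ blocks gives $O(N\sigma^{2\nu})$. This is at most $\epsilon/3$ when $N=\lfloor c\,\sigma^{-2\nu}\rfloor$ and $c>0$ is small. □
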